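# Nearly Tight Limits of Self-Improving Storage Control With Convex Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—A wind farm that meets its commitments with a battery must learn from data how to value stored energy. Lu, Yi, Zhang, and Wu bound the resulting regret over $T$ slots by $O(T^{3/4})$, and their finite-sample guarantees deteriorate with the capacity. We determine how far such guarantees can be improved, up to logarithmic factors. The costs are i.i.d., convex, Lipschitz, and observed before acting, and the capacity is $C$ times the per-slot rate limit. For a monotone control rule trained on $N$ samples, the minimax excess cost per slot is $1/C$ when $N\le C^2$, $C/N$ when $C^2\le N\le C^4$, and $1/(C\sqrt N)$ when $N\ge C^4$. For unrestricted algorithms without historical data, the minimax regret against the optimal online policy is $C+\sqrt T/C$, once $T$ exceeds a constant multiple of $C^2$. In this range, the easiest battery to learn has capacity about $T^{1/4}$ and regret about $T^{1/4}$. The lower bounds need only two wind levels and a constant commitment.**

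***Index Terms*—Storage control, wind power, online learning, minimax regret, sample complexity.**

## I. Introduction

Wind farms promise power before they know how much they will generate, and they pay for deviations. A battery reduces these payments, but its operator must decide whether to spend energy on the present shortage or keep it for a more expensive one. The answer depends on distributions that are known only through data.

Lu et al. [1] estimate a storage value function from $N$ samples and use it in a one-shot decision problem. With normalized prices and mismatches, and without discretization error, their bound on the loss per slot is $O((C^2/N)^{1/4})$. Their self-improving algorithm has a regret bound of $O(T/(N+T)^{1/4})$. They give no lower bound, so it is unclear whether a large battery is really harder to learn.

We show that capacity has two opposing effects. It amplifies errors in the estimated energy balance, which makes learning harder. It also spreads the state of charge (SoC) over many levels, so that a close decision at any one level matters less. We quantify both effects with nearly matching bounds.

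### A. Related Works

The closest work is [1], whose one-shot decision structure we retain. Lyapunov methods, such as that of Qin et al. [2], need no data and lose $O(1/C)$ per slot. We use such a rule when data are scarce, and we show that order $C^2$ samples are necessary to improve on its worst-case rate.

General learning theory gives rates of order $N^{-1/2}$. Zurek and Chen [3] obtain the optimal sample complexity of average-reward Markov decision processes. It grows with the span of the value function, which can be of order $C$ here. Wan et al. [4] and Pla et al. [5] exploit exogenous inputs in episodic and discounted problems, respectively. For queueing models, Anselmi et al. [6] and Weber et al. [7] remove the diameter, and in some cases the buffer size, from the leading $\sqrt T$ term. In contrast, our $\sqrt T$ term decreases with the capacity, and we determine its coefficient up to logarithms.

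Recent lower bounds for storage concern other benchmarks. Asgari [8] treats adversarial inputs and a fixed policy class, with no active capacity limit. Anunrojwong et al. [9] compare a trader who knows the price distribution with a clairvoyant. Their lower bounds, including one of order $T^{1/4}$, measure the value of foresight. Ours measure the value of knowing the distribution.

Ata et al. [10] solve a Brownian control problem on an interval through an integral equation. Our Proposition 2 is an approximate discrete-time counterpart of their formula. We also use Le Cam's two-point method [11] and Bernstein's inequality [12].

### B. Our Contributions

All results concern the i.i.d. convex model of Section II.

- *Lower Bounds for Wind Power Commitment*: We construct instances of the model of [1] on which every algorithm has regret $\Omega(C\log(T/C^2)+\sqrt T/C)$, when $N=0$ and $T/C^2$ is large.
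- *The Value of Samples*: We determine the minimax excess cost of monotone rules for every $N$ and $C$, up to logarithms. No density, strong convexity, or mixing assumption is needed.
- *Nearly Optimal Self-Improvement*: An algorithm with logarithmically many updates attains regret $\widetilde O(C+T/(C\sqrt{N+T}))$.

Section II gives the model and Section III the lower bounds. Sections IV and V present the algorithms, and Section VI concludes. Complete proofs are in the Appendix.

## II. System Models

In slot $t$, the operator observes the commitment $\hat w_t$, the generation $w_t$, and the surplus and shortage prices $p_t^+,p_t^-\ge0$. It then changes the SoC from $s_t$ to $s_{t+1}=s_t+x_t\in[0,C]$, starting from $s_1=C/2$. With efficiencies $0<\eta^+\le1\le\eta^-$, action $x$ leaves the mismatch
$$d=w_t-\hat w_t-x^+/\eta^++(-x)^+/\eta^-$$
and incurs the penalty $p_t^+d^+ + p_t^-(-d)^+$. Charging is limited by $x\le\eta^+w_t$.

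We impose rate limits, as a remark in [1] allows, and take the larger limit on $|x|$ as the unit of energy. Let $f_t(x)$ be the penalty of action $x$ minus that of action $0$.

*Assumption 1:* We have $C\ge1$. The functions $f_t$ are i.i.d. with unknown law $P$. Each $f$ is convex and 1-Lipschitz on a closed interval $I_f$ of allowed actions, where $0\in I_f\subseteq[-1,1]$ and $f(0)=0$.

*Remark:* Bounded prices give the Lipschitz condition after scaling. The penalty above is convex if storage is lossless, if curtailment is free ($p^+=0$), or if discharging during a surplus is prohibited. Otherwise it can be nonconvex, and our upper bounds do not cover that case.

*Definition 1 (Minimax Regret):* An online algorithm, possibly randomized, chooses $x_t$ from $N$ independent historical samples and $f_1,\dots,f_t$. Let $\mathrm{OPT}_T$ be the least expected total cost of an online policy that knows $P$. Define
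$$\mathcal R^*(N,T,C)=\inf_{\text{algorithms}}\ \sup_P\Big(\mathbb E\sum_{t=1}^Tf_t(x_t)-\mathrm{OPT}_T\Big).$$

This formalizes the comparison with the optimal online algorithm in [1]. Since regret is undiscounted, we use no discount factor in planning either.

*Definition 2 (Monotone Rule):* A feasible stationary rule $x(s,f)$ is monotone if $x(s,f)$ is nonincreasing in $s$ and $s+x(s,f)$ is nondecreasing in $s$.

This class contains every one-shot rule that takes the smallest minimizer of $f(x)+F(s+x)$ for a continuous convex $F$, however $F$ is estimated or discounted.

*Proposition 1:* There is a number $g^*(P)$ with $|\mathrm{OPT}_T-Tg^*|\le2C$. Each monotone rule has an average cost $J$, and its expected cost over $T$ slots is within $C$ of $TJ$. Both statements hold for every $T$ and every initial SoC.

We measure the value of historical data by
$$\mathcal E^*(N,C)=\inf\ \sup_P\ \mathbb E[J-g^*],$$
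where the infimum is over procedures that map $N$ samples to a monotone rule. Constants in $O(\cdot)$, $\lesssim$, and $\asymp$ are absolute, and a tilde hides logarithms.

## III. Limits of Learning: Lower Bounds

In this section, we describe the hard instances and state what they imply for all algorithms and for rules trained once.

### A. Hard Instance Design

Let $\beta=c_0/C$ for a small constant $c_0$. Take $|\varepsilon|\le\beta$ and a distribution $\nu$ on $[0,1]$. There are three kinds of slots.

| Slot | Probability | Cost $f(x)$ | $I_f$ |
|---|---|---|---|
| Surplus | $a=(1-\beta)/2+\varepsilon$ | $0$ | $[-1,1]$ |
| Full-price shortage | $b=(1-\beta)/2-\varepsilon$ | $x$ | $[-1,0]$ |
| Probe shortage | $\beta$ | $px$, with $p\sim\nu$ | $[-1,0]$ |

For any efficiencies, these costs arise from $\hat w=1/\eta^-$, $w\in\{0,\hat w+1/\eta^+\}$, $p^+=0$, and $p^-=\eta^-p$, with $p=1$ at full price.

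Only probes require knowledge of $\varepsilon$. A change of $\theta$ in $\varepsilon$ changes the marginal value of energy at central SoC levels by order $C\theta$. Uniform probe prices turn this into a loss of order $C\theta^2$ per slot. Placing one price atom at each marginal value gives a loss of order $\theta/C$.

### B. Theoretical Limits

*Theorem 1 (Price of Learning):* There are absolute constants $c,K>0$ such that, for all $N\ge0$, $T\ge1$, and $C\ge1$,
$$\mathcal R^*\ge c\left[C\ln\Big(1+\frac{T}{N+C^2}\Big)+\frac{T}{C\sqrt{N+T}}\right]-KC.\tag{1}$$

An algorithm might try to avoid the difficult decisions by keeping the battery nearly empty or nearly full. The proof shows that this is at least as costly.

*Theorem 2 (Limit on the Value of Samples):* For all $N\ge0$ and $C\ge1$, with $n=N+C^2$,
$$\mathcal E^*\gtrsim\frac Cn+\frac1{C\sqrt n}.\tag{2}$$

Both theorems use only the instances above, with a rescaling of energy when $C$ is small or not an integer.

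## IV. Online Algorithm Design: Matching the Sample Bound

In this section, we attain (2) up to logarithms with a one-shot rule.

### A. Sample-Based Algorithm Design

Set $n=N+C^2$, $L=1+\ln n$, $\delta=1/n$, and $f^\delta(x)=f(x)+\delta x^2/2$. For $\lambda\in\Lambda=[-2,2]$, let $x_f(\lambda)$ minimize $f^\delta(x)+\lambda x$ over $I_f$, with minimum value $H_f(\lambda)$. Define
$$H(\lambda)=\mathbb EH_f(\lambda),\qquad m(\lambda)=\mathbb Ex_f(\lambda),\qquad v(\lambda)=\mathbb Ex_f(\lambda)^2.$$
Let $\lambda_*$ be a root of $m$, and put $v_*=v(\lambda_*)$. This is the variance of the action when charging and discharging balance on average. The Bellman operator is
$$\mathcal Bh(s)=\mathbb E\min_{x\in I_f,\ s+x\in[0,C]}\{f^\delta(x)+h(s+x)\}.$$
Hats denote the same objects under the empirical distribution. Let $A$ be a sufficiently large absolute constant.

**Algorithm 1: Variance-Tested Storage Control**

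1. If $N=0$ or $N\hat v_*\le AC^2L$, set $\hat h(s)=2s^2/C-2s$.
2. Otherwise, find a constant $\hat g$ and a convex 2-Lipschitz $\hat h$ with $\hat h(0)=0$ and $\hat{\mathcal B}\hat h=\hat h+\hat g$.
3. In each slot, take the feasible action minimizing $f_t^\delta(x)+\hat h(s_t+x)$.

Step 1 is a Lyapunov rule. Step 2 is an average-cost version of the estimator in [1], and Appendix A shows that a solution exists. As in [1, Th. 5], we leave SoC discretization error aside.

### B. Theoretical Guarantees

The analysis works with the inverse of the marginal value. A *curve* is a nondecreasing map $S:\Lambda\to[0,C]$ with $S(-2)=0$ and $S(2)=C$. Every convex 2-Lipschitz $h$ on $[0,C]$ with $h(0)=0$ has a curve, a generalized inverse of $h'$, for which
$$h(s)=\max_{\ell\in\Lambda}\Big\{\ell s-\int_{-2}^\ell S\Big\}=-2s+\int_\Lambda(s-S(\lambda))^+d\lambda.\tag{3}$$

*Proposition 2 (Shape of the Optimal Curve):* Suppose that such an $h$ satisfies $\mathcal Bh=h+g$, and that $v_*\ge1/n$. Then $G=g-H$ is positive, $\int_\Lambda|m|/G\lesssim L$, and
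$$S(\ell)=\frac{v_*}2\int_{-2}^\ell\frac{d\lambda}{G(\lambda)}+O(L)\qquad(\ell\in\Lambda).\tag{4}$$

This formula controls the distance between the learned and optimal curves, and hence between the two SoC trajectories. In the excess cost, that distance is multiplied by a second sampling error. The $O(L)$ term therefore leaves no error floor.

*Theorem 3 (Value of Samples):* Under Assumption 1, Algorithm 1 returns a monotone rule with
$$\mathbb E[J-g^*]\lesssim\frac{L^2C}{n}+\frac{L^{5/2}}{C\sqrt n}.\tag{5}$$

Theorems 2 and 3 give three regimes, each tight up to logarithms.

| Sample size | $N\le C^2$ | $C^2\le N\le C^4$ | $N\ge C^4$ |
|---|---|---|---|
| $\mathcal E^*(N,C)$ | $1/C$ | $C/N$ | $1/(C\sqrt N)$ |

For a sense of scale, a four-hour battery controlled every ten minutes has $C=24$. Ignoring constants and logarithms, its middle regime runs from four days to six years of data.

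## V. Online Algorithm Design: Matching the Regret Bound

### A. Self-Improving Algorithm Design

Each change of rule can cost order $C$, so we update sparingly.

**Algorithm 2: Storage Control With Doubling Updates**

1. Run Algorithm 1 on the historical data before slot 1.
2. Rerun it on all past data whenever $n_t=N+t-1+C^2$ has doubled since the last update.

### B. Performance Analysis

*Theorem 4 (Regret Bound):* Under Assumption 1, with $L_T=1+\ln(N+T+C^2)$, the regret of Algorithm 2 is
$$O\Big(L_T^3\,C+L_T^{5/2}\frac{T}{C\sqrt{N+T}}\Big).$$
Consequently, there is an absolute constant $K_1$ such that
$$\mathcal R^*(N,T,C)=\widetilde\Theta\Big(C+\frac{\sqrt T}C\Big)\qquad\text{whenever }T\ge K_1(N+C^2).\tag{6}$$

For fixed capacity, the exponent $3/4$ can thus be lowered to $1/2$ and no further. For $C\asymp T^{1/4}$, the regret is $\widetilde O(T^{1/4})$ for every distribution in the model. No capacity in the range of (6) has a smaller minimax exponent.

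## VI. Conclusion

For rate-limited storage with i.i.d. convex costs, we have determined the joint effect of data and capacity on learning, up to logarithms. Once the horizon is long enough for learning to help, the minimax regret first falls and then rises with capacity. We have not closed the logarithmic gaps or characterized the regret outside the range of (6). Upper bounds for nonconvex losses and temporally dependent wind also remain open.

## Appendix

### A. Preliminaries and Proof of Proposition 1

Here $\delta\in(0,1]$ is arbitrary. The function $f^\delta$ is 2-Lipschitz and $\delta$-strongly convex. Hence $x_f$ is nonincreasing and $1/\delta$-Lipschitz, $x_f(-2)\ge0\ge x_f(2)$, and $H_f'=x_f$. In particular, $\lambda_*$ exists. For fixed $\lambda$, the difference $x_f(\lambda)-x_f(\lambda_*)$ has the same weak sign for every $f$, so
$$|v(\lambda)-v_*|\le2|m(\lambda)|.\tag{7}$$

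Let $S$ be a curve, and extend $h$ to $\mathbb R$ by (3). Say that $\ell$ *matches* $s$ if $S\le s$ on $[-2,\ell)$ and $S\ge s$ on $(\ell,2]$. Such an $\ell$ attains the maximum in (3).

Given $s\in[0,C]$ and $f$, put $\ell=\sup\{\lambda:s+x_f(\lambda)\ge S(\lambda)\}$ and $y=s+x_f(\ell)$. By continuity of $x_f$, we have $y\in[0,C]$ and $\ell$ matches $y$. For all $x\in I_f$ and $\ell'\in\Lambda$,
$$f^\delta(x)+h(s+x)\ge H_f(\ell')+\ell's-\int_{-2}^{\ell'}S,$$
with equality at $x=x_f(\ell)$ and $\ell'=\ell$. The greedy rule for $h$ therefore moves to $y$, whether or not the SoC constraint is imposed. Since $y$ is the crossing height of two monotone functions,
$$y=\sup_{\lambda\in\Lambda}\min\{S(\lambda),\,s+x_f(\lambda)\}.\tag{8}$$
This formula shows that the rule is monotone.

The minimum value is $H_f(-2)-2s+\int_\Lambda(s+x_f-S)^+$. With $\phi_{\lambda,z}(f)=(z+x_f(\lambda))^+-z^+$, we obtain
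$$(\mathcal Bh-h)(s)=H(-2)+\int_\Lambda\mathbb E\,\phi_{\lambda,\,s-S(\lambda)}\,d\lambda.\tag{9}$$

The minimum value is also convex and 2-Lipschitz in $s$. Thus $h\mapsto\mathcal Bh-\mathcal Bh(0)$ is a continuous self-map of the compact convex set of convex 2-Lipschitz functions on $[0,C]$ vanishing at $0$. Schauder's theorem gives a solution of $\mathcal Bh=h+g$. The solution sets are compact and have a closed graph in the operator, so Algorithm 1 can select a solution measurably.

Telescoping the Bellman equation shows that the optimal expected $T$-slot cost for $f^\delta$ is within $2C$ of $Tg$. Since $0\le f^\delta-f\le\delta/2$, letting $\delta\downarrow0$ gives the first claim of Proposition 1, together with
$$g^*\le g\le g^*+\delta/2.\tag{10}$$

For the second claim, run a monotone rule from two initial states with the same inputs. The gap keeps its sign and never grows, and the two actions differ by the decrease in the gap. The total costs therefore differ by at most $C$. The rule is continuous in $s$, so it has a stationary distribution on $[0,C]$. Comparing with a stationary trajectory proves the claim. ■

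### B. Proof of Theorem 1

We may assume that $C\ge6$ is an integer. Otherwise, use the construction for $C'=\max\{6,\lceil C\rceil\}$ and multiply all energies by $C/C'\in[1/6,1]$.

We may also assume that the SoC is an integer. To see this, replace $s_t$ by $\lfloor s_t+\xi\rfloor$, using a single independent uniform $\xi\in[0,1)$. This preserves feasibility. It preserves expected costs because the costs are linear.

*1) Marginal values:* Put $\Phi(u)=b(1-u)+\beta\int(p-u)^+\nu(dp)$, and consider
$$r=au_{s+1}+\Phi(u_s)\quad(0\le s\le C),\qquad u_0=1,\quad u_{C+1}=0.\tag{11}$$
Starting from $u_0=1$, the recursion makes $u_{C+1}$ a continuous function of $r$ that increases with slope at least $1/a$. So (11) has a unique solution.

Secant slopes of $-\Phi$ lie in $[b,b+\beta]$, so their ratios to $a$ are $1+O(\beta)$. For small $c_0$, any product of at most $C+1$ such ratios lies in $[1/2,2]$. Subtracting consecutive equations shows that successive differences $u_s-u_{s+1}$ have these ratios. The differences sum to 1, so
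$$u_s-u_{s+1}\asymp\frac1C,\qquad 1-u_s\asymp\frac sC,\qquad u_s\asymp\frac{C+1-s}C.\tag{12}$$

Now (11) is the Bellman equation for the original costs, with $h(s)=-\sum_{k=1}^su_k$ and average cost $-r$. Define the decision loss
$$Z_t=f_t(x_t)+h(s_t+x_t)-\min_x\{f_t(x)+h(s_t+x)\}\ge0,$$
where the minimum is over feasible integer actions. Telescoping and Proposition 1 give
$$\text{regret}\ge\sum_t\mathbb EZ_t-3C.\tag{13}$$

*2) Sensitivity:* Let $u'$ solve (11) for $\varepsilon'=\varepsilon+\theta\le\beta$, where $\theta>0$ and $\nu$ is unchanged. Put $U_s=u_s-u_s'$ and $e_s=u_s'+u_{s+1}'$. Subtracting the two systems gives
$$aU_{s+1}-b_sU_s=\theta(e_s-\bar e)$$
for a constant $\bar e$ and some $b_s\in[b,b+\beta]$.

Define $q_0=1$ and $q_sb_s=q_{s-1}a$, so that $q_s\asymp1$. Multiply by $q_s$ and sum. Since $U_0=U_{C+1}=0$, the constant $\bar e$ is the $q$-weighted mean of the $e_s$, and
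$$aq_{s-1}U_s=\frac{\theta}{\sum_{k=0}^Cq_k}\sum_{0\le j<s\le k\le C}q_jq_k(e_j-e_k).$$
By (12), $e_j-e_k\asymp(k-j)/C$. Therefore
$$U_s\asymp\theta\,s(C+1-s)/C.\tag{14}$$

*3) Central levels cannot be avoided cheaply:* Let $\kappa=2\pi/(C+1)$ and $V(s)=-\cos(\kappa(s+\frac12))$. Let $\mathcal M$ be the set of levels with $V(s)>-1/2$. Every $s\in\mathcal M$ satisfies $s\ge1$ and $s\asymp C+1-s\asymp C$.

For $1\le k\le C$, (12) gives
$$|V(k)-V(k-1)|\le\kappa|\sin\kappa k|\lesssim\min\{u_k,1-u_k\}/C.$$
In a surplus slot, the optimal next state is $s^\uparrow=\min\{s+1,C\}$, and each forgone unit $k$ loses $u_k$. In a full-price shortage, it is $s^\downarrow=\max\{s-1,0\}$, and holding loses $1-u_s$. In both cases, departing from the optimal action changes $V$ by $O(Z_t/C)$.

Moreover, $V(s^\uparrow)+V(s^\downarrow)=2V(s)\cos\kappa$, including at the endpoints. Probes and the deviations of $a,b$ from $1/2$ contribute $O(\beta/C)$ to the drift. Hence
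$$\mathbb E[V(s_{t+1})-V(s_t)]=-(1-\cos\kappa)\,\mathbb EV(s_t)+O\big((\beta+\mathbb EZ_t)/C\big).$$

For a block $\mathcal T$ of consecutive slots, put $Z_{\mathcal T}(\varepsilon)=\sum_{t\in\mathcal T}\mathbb E_\varepsilon Z_t$. Sum the drift identity, using $1-\cos\kappa\asymp C^{-2}$ and $V\le-\frac12+\frac32\mathbf 1_{\mathcal M}$:
$$\sum_{t\in\mathcal T}\Pr\nolimits_\varepsilon(s_t\in\mathcal M)\ge\frac{|\mathcal T|}3-O\big(C^2+c_0|\mathcal T|+CZ_{\mathcal T}(\varepsilon)\big).$$
Fix $c_0$ small and $K_0\ge1$ large. Whenever $|\mathcal T|\ge K_0C^2$,
$$Z_{\mathcal T}(\varepsilon)\gtrsim|\mathcal T|/C\quad\text{or}\quad\sum_{t\in\mathcal T}\Pr\nolimits_\varepsilon(s_t\in\mathcal M)\ge|\mathcal T|/4.\tag{15}$$

*4) Two-point comparison:* Let such a block end at slot $t'$. Take $\theta=c_1/\sqrt{N+t'}$ with $c_1=\min\{c_0,1/16\}$, so that $\theta\le\beta$. Let $\varepsilon\in[-\beta,0]$.

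The Kullback–Leibler divergence between one sample under $\varepsilon$ and one under $\varepsilon+\theta$ is at most $8\theta^2$. By Pinsker's inequality, the two laws of the history before any $t\le t'$ are within $1/8$ in total variation. We include all random seeds in this history.

Fix a history with $s_t=s\in\mathcal M$ and a probe price $p$. Discharging loses $(u_s-p)^+$ under $\varepsilon$, and holding loses $(p-u_s')^+$ under $\varepsilon+\theta$. Put
$$\zeta=\beta\min_{s\in\mathcal M}\int\big(\min\{u_s-p,\ p-u_s'\}\big)^+\nu(dp)\le\frac1C.$$
Integrating against the common part of the two history laws gives
$$\mathbb E_\varepsilon Z_t+\mathbb E_{\varepsilon+\theta}Z_t\ge\zeta\big(\Pr\nolimits_\varepsilon(s_t\in\mathcal M)-1/8\big).$$
In either case of (15), it follows that
$$Z_{\mathcal T}(\varepsilon)+Z_{\mathcal T}(\varepsilon+\theta)\gtrsim|\mathcal T|\,\zeta.\tag{16}$$

*5) Uniform prices:* Let $\nu$ be uniform. By (14), $\zeta=\beta\min_{\mathcal M}U_s^2/4\gtrsim C\theta^2$. Use the blocks $(2^k,2^{k+1}]$ with $\max\{N,K_0C^2\}\le2^k\le T/2$. On each block, the right side of (16) is $\gtrsim C$.

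Integrating (16) over $\varepsilon\in[-\beta,0]$ shows that the average of $Z_{\mathcal T}$ over $[-\beta,\beta]$ is $\gtrsim C$. There are at least $\log_2(1+T/(N+C^2))-O(1)$ blocks. By (13), some $\varepsilon$ gives the first term of (1), less $O(C)$.

*6) Atomic prices:* If $T<K_0C^2$, the second term of (1) is $O(1)$ and is absorbed by $KC$. Otherwise, take all $T$ slots as one block, with $\varepsilon=0$.

Let $\nu$ put mass $1/C$ at each of $p_1,\dots,p_C$. The map
$$(p_s)_{s=1}^C\mapsto\big((u_s+u_s')/2\big)_{s=1}^C$$
sends $[0,1]^C$ to itself. It is continuous because the solution of (11) is unique, bounded, and has a closed graph. Brouwer's theorem gives prices with $p_s=(u_s+u_s')/2$ for every $s$.

For these prices, $\zeta\ge\beta\min_{\mathcal M}U_s/(2C)\gtrsim\theta/C$. By (16) and (13), one of the two instances gives the second term of (1), less $O(C)$. Averaging the bounds of steps 5 and 6 proves the theorem. ■

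### C. Proof of Theorem 2

Suppose that a procedure has worst-case expected excess cost $E$. By Proposition 1, running its rule for $T$ slots has regret at most $TE+3C$.

Take $T=\lceil K'n\rceil$, where $K'\ge1$ is an absolute constant with $c\ln(1+K')\ge K+4$. Theorem 1 gives
$$TE\ge C+\frac{cT}{C\sqrt{N+T}}.$$
Since $T\asymp N+T\asymp n$, this is (2). ■

### D. Proof of Proposition 2

*1) An exact identity:* Let $\ell$ match $s\in[0,C]$. For $z\ge0$ we have $(z+x)^+-z=x+(-z-x)^+$. Using this in (9) for $\lambda<\ell$ gives
$$G(\ell)=\int_{-2}^\ell\mathbb E(S(\lambda)-s-x_f(\lambda))^+d\lambda+\int_\ell^2\mathbb E(s+x_f(\lambda)-S(\lambda))^+d\lambda.\tag{17}$$
Every $\ell$ matches $S(\ell)$, so $0\le G\le4$. Also $G'=-m$, so $G$ is convex and is minimized at $\lambda_*$.

For $s\in\mathbb R$, define
$$k(\lambda,s)=\begin{cases}\mathbb E(S(\lambda)-s-x_f(\lambda))^+,&s>S(\lambda),\\ \mathbb E(s+x_f(\lambda)-S(\lambda))^+,&s<S(\lambda),\end{cases}$$
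and put $k=0$ at equality. Then $k$ vanishes for $|s-S(\lambda)|\ge1$, and $\int k(\lambda,s)\,ds=v(\lambda)/2$.

Fix $\ell_1\le\ell_2$. If $S(\ell_1)\le s\le S(\ell_2)$, some $\ell\in[\ell_1,\ell_2]$ matches $s$, and (17) gives $\int_{\ell_1}^{\ell_2}k\,d\lambda\le G(\ell)$. If $s<S(\ell_1)$, then $k$ is dominated on this interval by the integrand of (17) at $(\ell_1,S(\ell_1))$. The case $s>S(\ell_2)$ is symmetric. Integrating over $s$ gives
$$\int_{\ell_1}^{\ell_2}v(\lambda)\,d\lambda\le2\big(S(\ell_2)-S(\ell_1)+2\big)\max_{[\ell_1,\ell_2]}G.\tag{18}$$

Let $\ell(s)=\sup\{\lambda:S(\lambda)\le s\}$, with $\ell(s)=-2$ for $s<0$, and put $\Gamma(s)=G(\ell(s))$. The same argument gives
$$\int_\Lambda k(\lambda,s)\,d\lambda\le\Gamma(s),\quad\text{with equality for a.e. }s\in[0,C].\tag{19}$$
Indeed, equality holds on $[0,C]$ unless $\{S=s\}$ has positive length.

*2) A lower bound on $G$:* Put $d=\delta v_*/(4(C+2))$. Take an interval in $\Lambda$ of length $d$ with endpoint $\lambda_*$. On it, $|m|\le d/\delta$, so $v(\lambda)\ge v_*/2$ by (7). Also $G\le G(\lambda_*)+d^2/(2\delta)$ there. Now (18) yields
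$$G(\lambda_*)\ge\frac{\delta v_*^2}{32(C+2)^2}\gtrsim n^{-4}.$$
The measure $\mu(d\lambda)=|m|\,d\lambda/G$ is the variation measure of $\ln G$. Hence $\mu(\Lambda)\le2\ln(4/G(\lambda_*))\lesssim L$.

*3) Comparing two normalizations:* For integers $j$, put
$$\Lambda_j=\{\lambda:j\le S(\lambda)<j+1\},\qquad\omega_j=\mu(\Lambda_{j-1}\cup\Lambda_j\cup\Lambda_{j+1}).$$
Split $\Lambda_j$ into at most $1+\omega_j$ intervals of $\mu$-measure at most 1. On each, $G$ varies by at most a constant factor. Thus (18) gives $\int_{\Lambda_j}v/G\lesssim1+\omega_j$.

Suppose that $\lambda\in\Lambda_j$ and $k(\lambda,s)>0$. Then $s\in(j-1,j+2)$. Strictly between $\lambda$ and $\ell(s)$, the curve lies between $S(\lambda)$ and $s$. Therefore $|\ln G(\lambda)-\ln\Gamma(s)|\le\omega_j$, and
$$\Big|\frac1{G(\lambda)}-\frac1{\Gamma(s)}\Big|\le\min\{1,\omega_j\}\Big(\frac1{G(\lambda)}+\frac1{\Gamma(s)}\Big).$$
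Integrate against $k$ over $\Lambda_j\times\mathbb R$. By (19), the result is at most
$$\min\{1,\omega_j\}\Big(\int_{\Lambda_j}\frac v{2G}+3\Big)\lesssim\omega_j.$$
Since $\sum_j\omega_j\le3\mu(\Lambda)$,
$$\int_{-2}^\ell\frac{v(\lambda)}{2G(\lambda)}\,d\lambda=\int_{\mathbb R}\int_{-2}^\ell\frac{k(\lambda,s)}{\Gamma(s)}\,d\lambda\,ds+O(L).$$

By (19), the inner integral is at most 1, and it equals 1 for almost every $s\in[0,S(\ell)-1]$. It vanishes outside $[-1,S(\ell)+1]$. So the double integral is $S(\ell)+O(1)$. Finally, by (7), replacing $v(\lambda)$ with $v_*$ changes the left side by at most $\mu(\Lambda)$. ■

### E. Proof of Theorem 3

Let $J^\delta\ge J$ be the average regularized cost of the learned rule under $P$. By (10), it suffices to bound $J^\delta-g$. If $\tilde s$ is stationary for this rule, then
$$J^\delta=\mathbb E(\mathcal B\hat h-\hat h)(\tilde s).\tag{20}$$

*1) Concentration:* Let $N\ge1$. Each function $\varphi=\phi_{\lambda,z}$ or $\varphi=x_f(\lambda)^2$ satisfies $|\varphi|\le|x_f(\lambda)|\le1$. It is $O(n)$-Lipschitz in its parameters. Also $\phi_{\lambda,z}=0$ for $z\le-1$, and $\phi_{\lambda,z}=x_f(\lambda)$ for $z\ge1$.

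Apply Bernstein's inequality on a grid of mesh $n^{-3}$ in $\Lambda\times[-1,1]$. With probability at least $1-1/n$, simultaneously for all these functions,
$$|\hat{\mathbb E}\varphi-\mathbb E\varphi|\lesssim\sqrt{v(\lambda)L/N}+L/N.\tag{21}$$
The failure event contributes at most $2/n$ to (5). From now on, fix a sample satisfying (21).

Put $\psi=v+3|m|$. By (7), $v_*+|m|\le\psi\le v_*+5|m|$, so $v_*=\min\psi$. Likewise $\hat v_*=\min\hat\psi$. By (21), $|\hat\psi-\psi|\le\psi/2+O(L/N)$. Therefore
$$v_*/2-O(L/N)\le\hat v_*\le3v_*/2+O(L/N).\tag{22}$$

*2) The Lyapunov branch:* Here the extension (3) of $\hat h$ has a $4/C$-Lipschitz derivative. By Appendix A, we may test the minimization with $x_f(\lambda_*)$, which has mean zero. This gives
$$\mathcal B\hat h-\hat h\le H(\lambda_*)+2v_*/C\le g+2v_*/C.$$
The last step uses $G\ge0$, which follows from (17) without any condition on $v_*$.

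If $N=0$, use $v_*\le1$. Otherwise, the test and (22) give $v_*\lesssim\min\{1,AC^2L/N\}$. In both cases $J^\delta-g\lesssim ALC/n$, as required.

*3) Stability of the curve:* In the other branch, $N\ge n/2$. For large $A$, (22) gives $v_*\ge AC^2L/(2N)$. So Proposition 2 applies to both the true curve $S$ and the learned curve $\hat S$.

Put $\alpha=\sqrt{L/(Nv_*)}$. Then $\alpha C\le\sqrt{2/A}$, which we can make as small as needed. By (21), with constants independent of $A$,
$$|\hat m-m|+|\hat\psi-\psi|\lesssim\alpha\psi,\qquad\hat v_*=(1+O(\alpha))v_*.\tag{23}$$

By (18) and $G'=-m$, the integral of $\psi$ between $\lambda_*$ and $\lambda$ is $O(CG(\lambda))$. Since $(\hat G-G)'=m-\hat m$, it follows that
$$G_1:=\hat G-\hat G(\lambda_*)+G(\lambda_*)=(1+O(\alpha C))\,G>0.$$
Applying (4) to both curves gives
$$\hat S(\ell)-S(\ell)=\frac{\hat v_*}2\int_{-2}^\ell\Big(\frac1{\hat G}-\frac1{G_1}\Big)d\lambda+O(\alpha C^2+L).$$
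The integrand has constant sign, because $\hat G-G_1$ is constant. At $\ell=2$, the left side is zero. The integral term is therefore $O(\alpha C^2+L)$ at $\ell=2$, and hence at every $\ell$. Thus
$$D:=\|\hat S-S\|_\infty\lesssim\alpha C^2+L.\tag{24}$$

*4) Large drifts occur near the endpoints:* Let $\tau\ge v_*/C$. If $m(\lambda)\ge\tau$, then $m\ge\tau$ on $[-2,\lambda]$. By (23), also $\hat m\ge\tau/2$ there. Proposition 2 gives
$$\max\{S(\lambda),\hat S(\lambda)\}\lesssim L(1+v_*/\tau).\tag{25}$$
If $m(\lambda)\le-\tau$, the same bound holds for $C-S(\lambda)$ and $C-\hat S(\lambda)$.

*5) The SoC is spread out:* Let $S'$ be either $S$ or $\hat S$, and let $s$ be stationary for its rule under $P$. We claim that
$$\Pr(s\in[z,z+1])\lesssim L/C\qquad\text{for every }z.\tag{26}$$
We may assume that $C/L$ exceeds a large constant, since otherwise the claim is trivial.

Take $\tau=A'Lv_*/C$ for a large constant $A'$, and write $\{|m|\le\tau\}=[\ell_1,\ell_2]$. Put $y_i=S'(\ell_i)$. Each $\ell_i$ is an endpoint of $\Lambda$ or has $|m(\ell_i)|=\tau$. So (25) gives $y_2-y_1\ge C/2$.

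Let $W'$ be the distribution function of the uniform law on $[z-1,z+2]$, minus that of the uniform law on $[y_1,y_2]$. Its primitive $W$ is 1-Lipschitz, nondecreasing below $y_1$, and nonincreasing above $y_2$.

Put $y_0=s+x_f(\lambda_*)$ and $\xi=x_f(\ell_1)-x_f(\ell_2)$. By (8), the next state $y$ satisfies
$$\min\{y_2,\,y_0-\xi\}\le y\le\max\{y_1,\,y_0+\xi\}.$$
If $y<y_0$, then either $y\ge y_2$ or $y\ge y_0-\xi$. In both cases $W(y)\ge W(y_0)-\xi$. The case $y>y_0$ is symmetric.

Now $\mathbb E\xi\le2\tau$, while $x_f(\lambda_*)\in[-1,1]$ has mean zero and variance $v_*$. Stationarity and Taylor's formula give
$$0=\mathbb E[W(y)-W(s)]\ge\frac{v_*}2\Big(\frac{\Pr(s\in[z,z+1])}3-\frac2C\Big)-2\tau.$$
This proves (26).

*6) The excess cost:* Run the rules for $\hat S$ and $S$ with common inputs. By (8), the compact set $\{|\tilde s-s|\le D\}$ is invariant. The updates are continuous, so a stationary pair $(\tilde s,s)$ exists in this set.

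Stationarity of $s$ gives $g\ge\mathbb E(\mathcal B\hat h-\hat h)(s)$, since the action of the rule for $S$ is feasible in the minimization. Combine this with (20), and subtract the constant function $\hat{\mathcal B}\hat h-\hat h$ from both terms. By (9),
$$J^\delta-g\le\int_\Lambda\mathbb E\big[\Delta_\lambda(\tilde s-\hat S(\lambda))-\Delta_\lambda(s-\hat S(\lambda))\big]d\lambda,$$
where $\Delta_\lambda(z)=(\mathbb E-\hat{\mathbb E})\phi_{\lambda,z}$. This function is constant on $z\le-1$ and on $z\ge1$. There are two cases.

- If $|m(\lambda)|\le v_*$, then $|\Delta_\lambda|\lesssim\alpha v_*$ by (7) and (21). The difference vanishes unless $|s-\hat S(\lambda)|\le D+1$. By (26), this has probability $O((D+1)L/C)$.
- If $|m(\lambda)|>v_*$, then $|\Delta_\lambda|\lesssim\sqrt{L/N}$. By (25), $\hat S(\lambda)$ is within $O(L)$ of an endpoint. The difference vanishes unless $s$ or $\tilde s$ is within $O(L)$ of that endpoint. By (26), this has probability $O(L^2/C)$.

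Using (24), $\alpha^2v_*=L/N$, and $\alpha v_*\le\sqrt{L/N}$, we conclude that
$$J^\delta-g\lesssim\alpha v_*(\alpha C^2+L)\frac LC+\frac{L^{5/2}}{C\sqrt N}\lesssim\frac{L^2C}N+\frac{L^{5/2}}{C\sqrt N}.$$
Since $N\ge n/2$, this proves (5). ■

### F. Proof of Theorem 4

The update times are deterministic, and there are $O(L_T)$ of them. Condition on the history at an update. By Proposition 1, the expected cost until the next update is at most the number of slots times $J$, plus $C$.

The rule used in slot $t$ was trained with parameter $n\ge n_t/2$. Theorem 3 and $\mathrm{OPT}_T\ge Tg^*-2C$ therefore bound the regret by a constant times
$$CL_T+\sum_{t=1}^T\Big(\frac{L_T^2C}{n_t}+\frac{L_T^{5/2}}{C\sqrt{n_t}}\Big).$$
Since $n_t\ge N+t$, we have $\sum_t1/n_t\le L_T$ and $\sum_tn_t^{-1/2}\le2T/\sqrt{N+T}$. This gives the upper bound.

For (6), choose $K_1\ge1$ with $c\ln(1+K_1)\ge K+1$. If $T\ge K_1(N+C^2)$, then $N+T\le2T$, and Theorem 1 gives $\mathcal R^*\gtrsim C+\sqrt T/C$. ■
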